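# Bundle-type methods with uniformly optimal stopping rules for convex optimization under unknown growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bundle-level methods stop when a cutting plane model proves that the current point is nearly optimal, and this proof relies on convexity alone. If the objective grows away from its solution set, good points can be found much faster, even when the growth is unknown. We ask whether one can also *stop* sooner without trusting the growth. We present a prox-level method that uses no smoothness or growth information and terminates with a cutting plane certificate, and we prove a matching lower bound. With a unique minimizer, certifying a solution has the same complexity as finding one. Otherwise, under growth of order $\rho>1$, the worst-case exponent of $1/\epsilon$ is multiplied by exactly $\rho/(\rho-1)$. For sharp non-smooth problems the cost rises from $\log(1/\epsilon)$ to $1/\epsilon^2$. We also settle the question for stochastic oracles, up to logarithmic factors. In particular, a stopping rule valid for all convex problems can terminate after $\tilde{\mathcal O}(1/\epsilon)$ samples on strongly convex ones, in any dimension.

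**Keywords:** Convex programming, Complexity, Bundle-level, Accuracy certificates, Stochastic approximation

## 1 Introduction

We study the convex programming (CP) problem

$$f^*:=\min_{x\in X}f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact with Euclidean diameter $D$, and $f$ is convex and continuous. A call to the oracle at $z\in X$ yields the cut $h(z,x):=f(z)+\langle f'(z),x-z\rangle$, with $f'(z)\in\partial f(z)$. Smoothness is measured by

$$f(x)-h(z,x)\le \tfrac L2\|x-z\|^2+M\|x-z\|^{1+\nu},\quad\forall x,z\in X,\tag{2}$$

where $L,M\ge0$ and $\nu\in[0,1]$. Lan's accelerated prox-level (APL) method [15, 16] computes an $\epsilon$-solution at the optimal rate without knowing these constants. It also knows when it has finished. If $m$ denotes the maximum of the cuts seen so far, its output $\bar x$ comes with the *certificate*

$$f(\bar x)-\min_{x\in X}m(x)\le\epsilon.\tag{3}$$

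Faster rates are possible if the solution set $X^*$ satisfies

$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^\rho\quad\forall x\in X,\qquad \operatorname{diam}X^*\le d,\tag{4}$$

for some $\mu>0$, $\rho\ge1+\nu$ and $d\in[0,D]$. Strong convexity implies (4) with $\rho=2$ and $d=0$. Theorem 6 of [15] obtains the optimal rate in that case, and its hypotheses are met by supplying either the modulus or $f^*$. Later methods find good points without such inputs, but their accuracy estimates depend on a growth constant that is guessed rather than verified (see Section 2).

Call a method *safe* if, for every convex $f$ satisfying (2), it returns an $\epsilon$-solution whenever it stops. We consider three questions: i) how soon can a safe method stop on a problem that happens to satisfy (4)? ii) can one bundle-type method attain this bound for all values of the parameters? iii) what changes if the oracle is stochastic?

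To state the answers, let $r\ge0$ solve $\mu r^{\rho-1}(d+r)=\epsilon$. If $\rho=1$ and $\mu d\ge\epsilon$, put $r=0$. With the convention $0^0=1$, define

$$\mathcal C:=\left(\frac{Mr^\nu(d+r)}{\epsilon}\right)^{a},\qquad a:=\frac{2}{1+3\nu}.\tag{5}$$

Firstly, we present the certified prox-level (CPL) method, whose only parameter is $\epsilon$. For $L=0$ and $\rho>1+\nu$, it produces the certificate (3) after $\mathcal O(\mathcal C)$ oracle calls plus a logarithmic term. For strongly convex problems it attains the Euclidean bound of [15, Theorem 6] with neither the modulus nor $f^*$.

Secondly, we prove that every safe deterministic method needs $\Omega(\mathcal C)$ calls in high dimension. The complexity of merely finding an $\epsilon$-solution is given by (5) with $d=0$, whatever the size of $X^*$. Thus the size of the solution set, which is irrelevant for finding, determines the price of stopping. Some examples of the dependence on $\epsilon$ are:

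| $(\nu,\rho)$ | finding | stopping, $d=0$ | stopping, $d>0$ |
|---|---|---|---|
| $(0,1)$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ | $\epsilon^{-2}$ |
| $(0,2)$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| $(1,2)$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |
| $(1,4)$ | $\epsilon^{-1/4}$ | $\epsilon^{-1/4}$ | $\epsilon^{-1/3}$ |

Thirdly, we treat stochastic subgradients of norm at most $\mathcal M$. Put

$$\mathcal D(\delta):=\operatorname{diam}\{x\in X:f(x)\le f^*+\delta\}.$$

We show that safe termination costs $(\mathcal M\mathcal D(\epsilon)/\epsilon)^2+\mathcal MD/\epsilon$ calls, up to logarithmic factors, and that both terms are necessary.

Section 2 reviews the prox-level step and earlier stopping rules. Sections 3, 4 and 5 present the CPL method, the lower bound and the stochastic results. Section 6 contains the proofs of the theorems, and Section 7 concludes.

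## 2 Review of prox-level methods and stopping rules

The test (3) is the stopping rule of the bundle-level method of Lemaréchal, Nemirovskii and Nesterov [19] and of its restricted memory versions [13, 1]. A general theory of accuracy certificates is developed in [23], and recent constructions appear in [3, 7]. These works do not exploit an unknown growth condition.

Optimal rates for finding solutions under (4) go back to Nemirovskii and Nesterov [22]. Renegar and Grimmer [25] attain them up to a logarithm without knowing the growth. Jiang, Tang and Zhang [11] and Kuruzov et al. [14] give parameter-free methods with optimal rates. The certificates used by the level methods in [11, 20] bound the optimality gap in terms of a growth modulus, so they are of a different kind from (3).

For smooth problems, a gradient mapping of norm $\mathcal O(\epsilon/D)$ is a safe stopping criterion, and it can be reached adaptively [10, 18]. Up to logarithms, this already gives our upper bound when $\nu=1$ and either $\rho=2$ or $d$ is comparable to $D$. It does not give the other cases.

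Our basic tool is one phase of the APL method with its simplest localizer. Write $H(c,z):=\{x:\langle z-c,x-z\rangle\ge0\}$. Every point of $H(c,z)$ is at distance at least $\|z-c\|$ from $c$. We denote Euclidean projection by $\Pi$ and the closed ball by $\mathbb B(c,R)$.

**Procedure $\mathcal P(Y,c,l)$**, for a nonempty closed convex $Y\subseteq X$, a center $c$ and a level $l$:

Set $x_0=x_0^u=\Pi_Y(c)$. For $t=1,2,\dots$, with $\alpha_t=2/(t+1)$:

- set $x_t^l=(1-\alpha_t)x_{t-1}^u+\alpha_tx_{t-1}$ and $Y_t=\{x\in Y\cap H(c,x_{t-1}):h(x_t^l,x)\le l\}$;
- if $Y_t=\emptyset$, stop;
- otherwise set $x_t=\Pi_{Y_t}(c)$ and $x_t^u=(1-\alpha_t)x^u_{t-1}+\alpha_tx_t$.

Define

$$\mathcal N(R,\delta):=1+\left(\frac{8LR^2}{\delta}\right)^{1/2}+\left(\frac{16MR^{1+\nu}}{\delta}\right)^a.$$

For $s\ge1$ we have

$$\mathcal N(R/s,\delta/s)\le\mathcal N(R,\delta),\qquad\mathcal N(sR,\delta)\le s^2\mathcal N(R,\delta),\qquad\mathcal D(s\delta)\le s\mathcal D(\delta).\tag{6}$$

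The last inequality follows by contracting the level set towards a minimizer.

The next lemma is essentially from [15, 16]. Here and below, $m\le f$ is any cutting plane model that contains the cuts of the run in question.

**Lemma 1** *a) Every $x\in Y$ with $m(x)\le l$ belongs to $Y_t$ and to $H(c,x_t)$.*

*b) If $t\ge\mathcal N(R,\delta)$, $Y_t\neq\emptyset$ and $\|x_t-c\|\le R$, then $f(x_t^u)\le l+\delta/2$.*

*Proof.* Part a) follows by induction from the optimality condition for a projection.

For b), put $s_t=\|x_t-x_{t-1}\|$. Since $x_t\in H(c,x_{t-1})$, we have $\sum_{i\le t}s_i^2\le\|x_t-c\|^2\le R^2$. By (2), convexity and $h(x_t^l,x_t)\le l$,

$$f(x_t^u)-l\le(1-\alpha_t)\,[f(x_{t-1}^u)-l]+\tfrac L2(\alpha_ts_t)^2+M(\alpha_ts_t)^{1+\nu}.$$

Multiplying by $t(t+1)$, summing and applying Hölder's inequality gives

$$f(x_t^u)-l\le 2LR^2t^{-2}+4MR^{1+\nu}t^{-(1+3\nu)/2}\le\delta/2.\qquad\blacksquare$$

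## 3 The certified prox-level method

The CPL method first proves that no point near its center is better by $\epsilon$. It then extends this local statement to all of $X$.

A *probe* with center $c\in X$, *depth* $\delta$ and *budget* $B$ runs $\mathcal P(X,c,f(c)-\delta)$ for $B$ steps, or until the procedure stops. It is a *descent* if all $B$ steps are completed and $f(x_B^u)\le f(c)-\delta/2$. In that case the center is replaced by $x_B^u$. Otherwise the probe is *null*. Related uses of trial depths appear in [2, 11, 20].

Consider a null probe with $\delta\le\epsilon$. If it met an empty $Y_t$, then (3) holds for $c$ by Lemma 1.a), and the whole method terminates. Otherwise the probe yields the *record*

$$(c,z),\qquad z:=c+\frac\epsilon\delta(x_B-c).$$

We call $\|z-c\|$ the *reach* of the record.

**Lemma 2** *Consider a null probe, and let $\Delta=f(c)-f^*$.*

*a) If $\Delta\ge\delta$, then $B<\mathcal N(\operatorname{dist}(c,X^*),\Delta)$.*

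*b) If the probe yields a record, then*

$$\{x\in X:m(x)\le f(c)-\epsilon\}\subseteq H(c,z).\tag{7}$$

*Its reach exceeds $R$ whenever $B\ge\mathcal N(\delta R/\epsilon,\delta)$.*

*Proof.* a) Let $x^*=\Pi_{X^*}(c)$. The point $c+(\delta/\Delta)(x^*-c)$ has value at most $f(c)-\delta$, so it lies in every $Y_t$. Hence $\|x_B-c\|\le(\delta/\Delta)\|x^*-c\|$. If the stated inequality failed, (6) and Lemma 1.b) would make the probe a descent.

b) If $m(x)\le f(c)-\epsilon$, then $y=c+(\delta/\epsilon)(x-c)$ satisfies $m(y)\le f(c)-\delta$. Thus $y\in H(c,x_B)$, which is equivalent to $x\in H(c,z)$. The last claim follows from Lemma 1.b). ∎

Records are generated by the following procedure, where the *floor* $\tau$ is either $\epsilon$ or $0$.

**Search$(\tau)$:**

Pick $p\in X$ and $c\in\operatorname{Argmin}_{x\in X}h(p,x)$, and set $\delta=\epsilon$. For $B=2,4,8,\dots$, perform the following *stage*, in which all probes have budget $B$.

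1. Probe until a null probe occurs, doubling $\delta$ after each descent.
2. While $\delta>\tau$: halve $\delta$, and probe at this depth until a null probe occurs. If five descents come first, end the stage.

The next procedure turns a record into a certificate. It restarts the acceleration *inside the half-space* (7). All the averaged points then lie far from $c$, where $f$ is large, and Lemma 1.b) forces the half-space to recede quickly.

**Extension of a record $(c,z)$:**

Set $l=f(c)-\epsilon$ and repeat the following *round*.

1. Set $Y=X\cap H(c,z)$. If $Y=\emptyset$, terminate with output $c$.
2. Run $\mathcal P(Y,c,l)$. If some $Y_t$ is empty, terminate with output $c$. As soon as $\|x_t-c\|\ge2\|z-c\|$, set $z=x_t$ and start a new round.

By Lemma 1.a), inclusion (7) is preserved. Termination therefore implies (3).

**The Certified Prox-Level (CPL) method:**

Start separate copies of Search$(\epsilon)$ and Search$(0)$. For $W=1,2,4,\dots$:

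- advance each search by $W$ steps of $\mathcal P$;
- if there are records, take one of largest reach and run its extension for at most $W$ steps.

The method stores a fixed number of vectors. Each step projects onto the intersection of $X$ with at most three half-spaces, and the model $m$ is never formed.

Let $V:=LD^2/2+MD^{1+\nu}$, which by (2) bounds the initial gap $f(c)-f^*$. We assume $\epsilon\le V/2$ and put

$$J:=\lceil\log_2(V/\epsilon)\rceil,\qquad\mathcal N_j:=\mathcal N(\mathcal D(2^j\epsilon),2^j\epsilon),\qquad\bar{\mathcal N}_j:=\max_{j\le i\le J}\mathcal N_i.$$

The first result needs no growth condition.

**Theorem 3** *For every convex $f$, the CPL method terminates only with a certificate (3). If (2) holds, it terminates within $\mathcal O(1)\sum_{j=0}^J\bar{\mathcal N}_j$ oracle calls, where $\mathcal O(1)$ is an absolute constant.*

**Theorem 4** *Suppose that (2) holds with $L=0$ and that (4) holds. Up to a factor depending only on $\nu$ and $\rho$, the number of oracle calls of the CPL method is at most*

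$$\begin{cases}\mathcal C+J,&\rho>1+\nu,\\ (1+\mathcal C)\,J,&\rho=1+\nu>1,\\ (Md/\epsilon)^2+(1+M^2/\mu^2)\,J,&\rho=1,\ \nu=0.\end{cases}$$

Two remarks are in order. First, Theorem 3 replaces the diameter of $X$ in the APL bound by the diameters of the level sets. For the composite class of [15], namely (2) with $\nu=0$, and with $\rho=2$ and $d=0$, it gives

$$\mathcal O(1)\left[\Big(1+\sqrt{L/\mu}\Big)J+\frac{M^2}{\mu\epsilon}\right].$$

This is the bound of [15, Theorem 6], now with a certificate that does not depend on $\mu$.

Second, Search$(0)$ is needed only when $\nu>0$ and $X^*$ is large. In that case it pays to solve the problem far beyond accuracy $\epsilon$, because this produces cuts of small slope.

## 4 A lower complexity bound for safe methods

The following bound applies to any safe stopping rule, whether or not it is based on (3). The method may even know all the parameters, provided it remains safe on functions that violate (4).

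**Theorem 5** *Let $L=0$, $\nu\in[0,1]$ and $\rho\ge1+\nu$. There is $c_0=c_0(\nu,\rho)>0$ with the following property. Suppose that*

$$X=\mathbb B(0,D/2),\qquad d+r\le D/2,\qquad\mu D^\rho\le c_0MD^{1+\nu},\qquad n\ge2\,\mathcal C.$$

*Then every safe deterministic method makes at least $\lfloor c_0\mathcal C\rfloor-1$ oracle calls on some problem satisfying (2) and (4).*

For $\rho>1+\nu$, Theorems 4 and 5 match up to a constant as $\epsilon\to0$. Put $b:=a\,(\rho-1-\nu)/\rho$. The complexity of safe termination is then

$$\Theta(\epsilon^{-b})\ \text{ if }d=0,\qquad\qquad\Theta\big(\epsilon^{-b\rho/(\rho-1)}\big)\ \text{ if }d>0.$$

For $\nu=0$ and $d>0$ it is $\Theta(M^2d^2/\epsilon^2)$ for every $\rho\ge1$.

The obstruction is that a large solution set can be indistinguishable from a long, gentle slope. A similar obstruction limits adaptive confidence intervals in statistics [21].

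## 5 Safe termination with a stochastic oracle

In this section a call at $x$ returns only a random vector $G$. Conditionally on the past, it satisfies

$$\mathbb E\,G=f'(x)\in\partial f(x),\qquad\|G\|\le\mathcal M,\tag{8}$$

where $\mathcal M$ is known. A method is *$\beta$-safe* if, for every convex $f$ and every such oracle, it stops at a point that is not an $\epsilon$-solution with probability at most $\beta$.

Validation procedures for general convex problems [17, 8] need on the order of $1/\epsilon^2$ samples. Adaptive methods such as [12] converge faster under unknown growth, but do not report their accuracy. Averaging stochastic cuts does not close this gap, since the noise in the slope of the average is multiplied by $D$.

We use a stability test instead. We run stochastic approximation near a center $c$, and periodically double the displacement from $c$. If much better points exist far away, the iterates should escape. Noise could conceal this escape, so each trial starts from a random perturbation built from the subgradients of earlier trials. The amplification of a small correlation with a hidden direction is reminiscent of the improvement phase in [6].

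Assume $\epsilon\le\mathcal MD/2$ and $\beta\le1/2$. Let $C_1$ and $C_2$ be sufficiently large absolute integers. For a radius $R$, put

$$\Lambda=\Big\lceil\log_2\frac{\mathcal MD}{\epsilon\beta}\Big\rceil,\quad K=C_1\Lambda,\quad N=\Big\lceil C_2\Big(\frac{K^2\mathcal M^2R^2}{\epsilon^2}+\frac{\mathcal MD}{\epsilon}\Big)\Big\rceil,\quad\lambda=\frac{20R^2}{\epsilon N}.$$

A *sweep* with stepsize $\gamma$ consists of $N$ steps $x\leftarrow\Pi_X(x-\gamma G)$.

**The Validated Stochastic Approximation (VSA) method:**

For $R=2^i\epsilon/\mathcal M$, $i=0,1,\dots$:

1. From any point of $X$, perform consecutive sweeps with stepsizes $2^j\lambda$, $j=2\Lambda,\dots,1,0$. Let $c$ be the last point. If $R\ge D$, go to step 3.
2. Perform trials $k=1,\dots,K$ as follows.
   - Set $\zeta=4\lambda\sum w\,\xi\,G$. The sum runs over the answers $G$ received in trials $1,\dots,k-1$ for this $R$. Each answer has its weight $w$ and a fresh standard normal multiplier $\xi$.
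   - Set $x=\Pi_X(c+\zeta)$.
   - For $j=0,\dots,2\Lambda-1$, perform a sweep with stepsize $\lambda$, give its answers the weight $w=2^{-j}$, and then set $x\leftarrow\Pi_X(2x-c)$.

   A trial *fails* as soon as $\|\zeta\|>R$ or an iterate leaves $\mathbb B(c,R)$. In that case pass to the next $R$.
3. Starting from $c$, make $N$ projected steps on $X\cap\mathbb B(c,R)$ with stepsize $R/(\mathcal M\sqrt N)$. Terminate with the average of the query points.

**Theorem 6** *The VSA method is $\beta$-safe. For every convex $f$, with probability at least $1-\beta$, it terminates within*

$$\mathcal O(1)\,\Lambda^4\left[\Big(\frac{\mathcal M\,\mathcal D(\epsilon)}{\epsilon}\Big)^2+\frac{\mathcal MD}{\epsilon}\right]$$

*oracle calls.*

**Theorem 7** *There is an absolute constant $c_1>0$ such that the following hold for every $\beta$-safe, possibly randomized, method with $\beta\le1/10$.*

*a) For every convex $f$ with $\|f'\|\le\mathcal M/2$, there is an oracle (8) on which the method makes at least $\lfloor c_1(\mathcal M\mathcal D(\epsilon)/\epsilon)^2\rfloor$ calls with probability at least $1/2$.*

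*b) Let $X=\mathbb B(0,D/2)$ and $f(x)=\phi(\|x\|)$, where $\phi$ is convex, nondecreasing and $\mathcal M$-Lipschitz on $[0,D/2]$. If $n$ is large enough in terms of $\mathcal MD/\epsilon$, there is a noiseless oracle on which the method makes at least $\lfloor c_1\mathcal MD/\epsilon\rfloor$ calls with probability at least $1/2$.*

Under (4) with $\rho=2$ and $d=0$, we have $\mathcal D(\epsilon)^2\le4\epsilon/\mu$ and $D\le2\mathcal M/\mu$. Theorem 6 then gives $\tilde{\mathcal O}(\mathcal M^2/(\mu\epsilon))$.

More generally, for $d=0$ the dependence on $\epsilon$ is $\epsilon^{-2(\rho-1)/\rho}+\epsilon^{-1}$, and the first term is the cost of finding a solution. Stopping is therefore free up to logarithms exactly when $\rho\ge2$.

## 6 Convergence analysis

### 6.1 Analysis of the CPL method

We first bound the cost of an extension, and then the cost of obtaining a record of large reach.

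**Lemma 8** *Consider a record of reach greater than $\mathcal D(\epsilon)$.*

*a) We have $f(c)-f^*<\epsilon$. The extension calls the oracle in at most $J+2$ rounds and takes $\mathcal O(1)\sum_{j=0}^J\mathcal N_j$ steps.*

*b) Suppose in addition that $L=0$, $\nu>0$, (4) holds, and the reach exceeds $4(d+r)$. Then the number of steps obeys the bound of Theorem 4.*

*Proof.* a) Suppose that $\Delta=f(c)-f^*\ge\epsilon$, and let $x^*\in X^*$. By (7), the point $c+(\epsilon/\Delta)(x^*-c)$ lies in $H(c,z)$. Its distance from $c$ is at most $(\epsilon/\Delta)\mathcal D(\Delta)\le\mathcal D(\epsilon)$, a contradiction. Hence $\Delta<\epsilon$ and $l<f^*$.

Consider a round with $Y\ne\emptyset$, and put $R=\|z-c\|$. Since $x_t^u\in Y$, Lemma 1.b) shows that

$$f\ge l+\gamma\text{ on }Y,\ \gamma>0\quad\Longrightarrow\quad\text{the round has at most }\lceil\mathcal N(2R,\gamma)\rceil\text{ steps}.\tag{9}$$

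Let $j\ge0$ be the largest index with $\mathcal D(2^j\epsilon)<R$. It exists because $Y\neq\emptyset$. Every point of $Y$ is at distance at least $R$ from $c$, so $f>f^*+2^j\epsilon>l+2^j\epsilon$ on $Y$. Also $R\le\mathcal D(2^{j+1}\epsilon)\le2\mathcal D(2^j\epsilon)$. By (6) and (9), the round has $\mathcal O(\mathcal N_j)$ steps.

The next radius is at least $2R>\mathcal D(2^{j+1}\epsilon)$, so $j$ increases strictly from round to round. If $j>J$, then $Y_1=\emptyset$, since any $x\in Y_1$ would satisfy $f(x)\le l+V$ by (2). This proves a).

b) The definition of $r$ gives $(\epsilon/\mu)^{1/\rho}\le d+r$, and hence $\operatorname{dist}(c,X^*)\le d+r$. Points of $Y$ are therefore at distance at least $R-2(d+r)\ge R/2$ from $X^*$. By (9) with $\gamma=\mu(R/2)^\rho$, the round has

$$\mathcal O\big(1+(MR^{1+\nu-\rho}/\mu)^a\big)$$

steps. The radii exceed $r$ and at least double in each round, and $(Mr^{1+\nu-\rho}/\mu)^a=\mathcal C$. Summing over at most $J+2$ rounds proves b). ∎

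**Lemma 9** *Consider a completed stage of Search$(\tau)$ with budget $B$. Let $c'$ and $\delta'$ be the center and depth of its last null probe, and let $\Delta=f(c')-f^*$.*

*a) Either $\Delta<\delta'=\tau$, or*

$$\delta'\le\Delta\le V\quad\text{and}\quad B<\mathcal N(\operatorname{dist}(c',X^*),\Delta).\tag{10}$$

*b) The next stage starts at depth at least $\delta'/2$, and all its depths are at most $4\max\{\tau,\Delta\}$. All depths of the first stage are at most $4V$.*

*c) Any initial part of a stage whose depths lie in $[\delta_-,\delta_+]$ has at most $1+6\log_2(\delta_+/\delta_-)$ probes.*

*Proof.* A stage ends either with $\delta'=\tau$, or after five descents at depth $\delta'/2$. The latter decrease $f$ by at least $5\delta'/4$, so that $\Delta>\delta'$. Part a) now follows from Lemma 2.a).

A descent at depth $\delta$ requires a gap of at least $\delta/2$, and the gap never increases. This gives b). For c), step 1 makes one probe per depth, and step 2 makes at most five. ∎

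**Proof of Theorem 3:** Validity of the certificate was shown in Section 3.

Suppose that within $W_1$ steps one of the searches terminates the method or yields a record of reach greater than some $R$. Suppose also that every such record can be extended in $W_2$ steps. Then the method stops as soon as $W\ge\max\{W_1,W_2\}$, after $\mathcal O(W_1+W_2)$ calls. By Lemma 8.a), it remains to bound $W_1$ for $R=\mathcal D(\epsilon)$.

We use Search$(\epsilon)$, whose depths are at least $\epsilon$. If (10) holds, then $\Delta\in[2^j\epsilon,2^{j+1}\epsilon)$ for some $0\le j\le J$. Since $\operatorname{dist}(c',X^*)\le\mathcal D(\Delta)$, (6) gives $B<4\mathcal N_j$. Applying this to the preceding stage, and using Lemma 9.b) and c), we see that the stage with budget $B$ has

$$\mathcal O(1)\big(1+\#\{0\le j\le J:8\bar{\mathcal N}_j>B\}\big)$$

probes. The estimate also holds for $B=2$, where the set has $J+1$ elements.

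At the first budget $B\ge8\bar{\mathcal N}_0$, alternative (10) is impossible. This stage therefore ends with a null probe of depth $\epsilon$. By Lemma 2.b), that probe terminates the method or has reach greater than $\mathcal D(\epsilon)$. Multiplying the probe counts by $B$ and summing over the powers of two gives $W_1=\mathcal O(1)\sum_j\bar{\mathcal N}_j$. ∎

**Proof of Theorem 4:** By (4), $\mathcal D(\delta)\le d+2(\delta/\mu)^{1/\rho}$. In particular, $\mathcal D(\epsilon)\le3(d+r)$.

If $\nu=0$, it follows that

$$\bar{\mathcal N}_j=\mathcal O(1)\Big[1+4^{-j}(Md/\epsilon)^2+4^{-j(1-1/\rho)}\big(M(\epsilon/\mu)^{1/\rho}/\epsilon\big)^2\Big],$$

and Theorem 3 gives the claim.

Now let $\nu>0$. Decreasing $\mu$ if necessary, we may assume $\mathcal C\ge1$. By Lemma 8.b), it suffices to bound the work of Search$(0)$ until it *succeeds*, that is, until it terminates the method or yields a reach greater than $4(d+r)$. Put

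$$\delta_*:=\mu r^\rho=\frac{\epsilon r}{d+r},\qquad\text{so that}\qquad\mathcal C=\Big(\frac{Mr^{1+\nu}}{\delta_*}\Big)^a.$$

If $r\ge d$, then $\delta_*\ge\epsilon/2$. Otherwise $\mathcal C\ge1$ implies $(\delta_*/\epsilon)^\nu\ge\epsilon/(4V)$. In both cases $\log(V/\delta_*)=\mathcal O(J)$.

Let $B_*$ be the least power of two that is at least $2\cdot256^a\,\mathcal C$. Set $\theta_B:=\delta_*(B/B_*)^{1/(a\nu)}$. For $2\le B\le B_*$ and $\delta\le\theta_B$, we have $\delta\le\epsilon$ and

$$\mathcal N\big(4\delta(d+r)/\epsilon,\delta\big)\le1+256^a\,\mathcal C\,(\delta/\delta_*)^{a\nu}\le B.$$

By Lemma 2.b), a null probe of depth at most $\theta_B$ is thus a success. Until success, the depths in the stage with budget $B$ are therefore at least $\theta_{B/2}/2$.

Every completed stage satisfies (10), because $\tau=0$. Using (4) there gives $B<1+16^a\,\mathcal C\,(\delta_*/\Delta)^b$, with $b$ as in Section 4. Hence

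$$\delta'\le\Delta\le V,\qquad(\Delta/\delta_*)^b<B_*/B.\tag{11}$$

In particular, the stage with budget $B_*$ cannot be completed before success. If $b=0$, (11) is impossible for it. If $b>0$, (11) gives $\delta'<\delta_*=\theta_{B_*}$.

By Lemma 9, each stage with $B\le B_*$ makes $\mathcal O(J+\log(B_*/B))$ probes before success. If $b>0$ and $B\ge4$, then (11) for the preceding stage improves this to $\mathcal O(1+\log(B_*/B))$. The total number of steps is thus $\mathcal O(B_*+J)$ for $b>0$ and $\mathcal O(B_*J)$ for $b=0$. ∎

### 6.2 Proof of the deterministic lower bound

We use a resisting oracle [24] and local smoothing as in [9]. We construct two indistinguishable functions. One satisfies (4), and the other has a much smaller optimal value than the method can see.

**Proof of Theorem 5:** Put

$$\eta=\frac{4^{\rho+1}\epsilon}{d+r},\quad T=\Big\lfloor\Big(\frac{Mr^\nu}{32\eta}\Big)^a\Big\rfloor,\quad A=\eta\sqrt T,\quad\kappa=\frac{\eta r}{8T},\quad R=\frac d2+r.$$

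For small $c_0$ we have $\lfloor c_0\mathcal C\rfloor\le T\le\mathcal C$, and we may assume $T\ge2$.

*The two functions.* Let $u_1,\dots,u_T$ be orthonormal vectors, to be chosen later. Write $y_i=\langle u_i,y\rangle$ and $v=-T^{-1/2}\sum_iu_i$. Define

$$Q=\{y:y_i\le0\ \forall i\},\qquad P=Q\cap\mathbb B(0,R),\qquad S=rv+\big(Q\cap\mathbb B(0,d/2)\big).$$

Then $S\subseteq P\subseteq X$ and $\operatorname{diam}S\le d$. Every point of $P$ is within $2r$ of $S$. Set

$$g(y)=\max\Big\{\max_{i\le T}(Ay_i-i\kappa),\ \eta(\|y\|-R-r)\Big\},$$

$$g_0(y)=\max\Big\{g(y),\ -\eta r+\tfrac\eta4\operatorname{dist}(y,S)\Big\}.$$

Both functions are $A$-Lipschitz, and $g\le-\eta r$ on $S$.

We claim that

$$y_T=0\quad\Longrightarrow\quad g_0(y)=g(y)\ge-\eta r/8.\tag{12}$$

Indeed, if $y_T=0$, then $\gamma:=g(y)+\eta r/8\ge A\max_iy_i\ge\eta\operatorname{dist}(y,Q)$. Also $\gamma\ge\eta(\|y\|-R-r)_+$. Since $\operatorname{dist}(y,P)\le\operatorname{dist}(y,Q)+(\|y\|-R)_+$, we obtain $\eta\operatorname{dist}(y,S)\le2\gamma+3\eta r$. The second term in $g_0$ is therefore at most $\gamma/2-\eta r/4\le g(y)$.

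Let $\mathcal S\varphi(x):=\min_y\{\varphi(y)+\frac M4\|x-y\|^{1+\nu}\}$, and define

$$f=\mathcal Sg_0+2^\rho\mu\operatorname{dist}(\cdot,P)^\rho,\qquad\tilde f=\mathcal Sg+2^\rho\mu\operatorname{dist}(\cdot,P)^\rho.$$

*Smoothness.* For $\nu>0$, the function $\|\cdot\|^{1+\nu}$ satisfies (2) with $L=0$ and constant $2^{1-\nu}$. Keeping the minimizer $y$ fixed while $x$ varies shows that $\mathcal Sg$ and $\mathcal Sg_0$ satisfy (2) with constant $M/2$. For $\nu=0$ we have $A\le M/32$, so $\mathcal S$ leaves both functions unchanged, and the same conclusion holds.

The map $q(x)=x-\Pi_P(x)$ is nonexpansive and bounded by $D$ on $X$. For $\rho>1$ the gradient of $\operatorname{dist}(\cdot,P)^\rho$ is $\rho\|q\|^{\rho-2}q$, and for $\rho=1$ this function is 1-Lipschitz. Hence the second summand satisfies (2) with constant $\mathcal O_\rho(1)\,\mu D^{\rho-1-\nu}$. This is at most $M/2$ for small $c_0$, so both $f$ and $\tilde f$ satisfy (2).

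*Growth of $f$.* We have $f\ge-\eta r$, with equality on $S$. Let $x\in X$ and $s=\operatorname{dist}(x,S)$. If $s\ge4r$, then $\operatorname{dist}(x,P)\ge s/2$, and the second summand is at least $\mu s^\rho$. If $s<4r$, then

$$\mathcal Sg_0(x)+\eta r\ge\min\Big\{\frac{\eta s}8,\ \frac M4\Big(\frac s2\Big)^{1+\nu}\Big\}\ge\mu s^\rho.$$

Here we used $\eta/8\ge\mu(4r)^{\rho-1}$ and $c_0\le1/16$. Thus $f$ satisfies (4) with $X^*=S$.

*The oracle.* On receiving the $t$-th query $z_t$, where $t<T$, choose $u_t$ orthogonal to $z_1,\dots,z_t$ and to $u_1,\dots,u_{t-1}$. Define $g^{t}$, $P^{t}$ and $\tilde f^{t}$ like $g$, $P$ and $\tilde f$, but using only the indices $i\le t$. Answer with the value and a subgradient of $\tilde f^t$ at $z_t$, repeating the earlier answer if a query is repeated. Treat the output as one more query. At the end, choose the remaining $u_i$ orthogonal to all queries and to each other.

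Let $y$ be the minimizer defining $\mathcal Sg^t(z_t)$. It lies in the span of $z_t,u_1,\dots,u_t$, so $y_i=0$ for $i>t$. If $\nu=0$, then $y=z_t$. If $\nu>0$, the choice of $T$ gives

$$\|y-z_t\|\le(4A/M)^{1/\nu}\le\frac{r}{8T^{3/2}}=\frac\kappa A.$$

In both cases $Ay_t-t\kappa\ge-(t+1)\kappa$. The pieces with $i>t$ therefore do not raise the maximum, and by (12) we have $g^t(y)=g(y)=g_0(y)$.

The projection of $z_t$ onto $P^t$ lies in the same span, and hence belongs to $P$. It follows that $\tilde f^t\le\tilde f\le f$, with equality at $z_t$. Every answer is thus valid for both $f$ and $\tilde f$. Moreover, $\tilde f(z_t)\ge-\eta r/8$.

Suppose the method stops within $T-2$ calls. Since $\tilde f(Rv/2)\le-\eta R/2$, the error of its output on $\tilde f$ is at least

$$\eta(R/2-r/8)\ge\tfrac3{16}\,\eta\,(d+r)\ge3\epsilon.$$

This contradicts safety. Hence the method makes at least $T-1$ calls on $f$. ∎

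### 6.3 Analysis of the VSA method

Fix $x^*\in X^*$ and one value of $R$. The choice of $N$ gives

$$\omega:=\lambda\mathcal M\sqrt N\le\frac{20R}{K\sqrt{C_2}},\qquad\lambda\mathcal MD\le\frac{20R^2}{C_2}.\tag{13}$$

The first lemma shows that the test is sound.

**Lemma 10** *Suppose that $R<D$ and that $f>f^*+\epsilon/2$ on $X\cap\mathbb B(c,R)$. Conditionally on the history before step 2, the probability that no trial fails is at most $\beta/(2\Lambda)$.*

*Proof.* Put $u=x^*-c$ and

$$\Phi(x)=\|x-x^*\|^2-\|u\|^2=\|x-c\|^2-2\langle x-c,u\rangle.$$

Projection onto $X$ does not increase $\Phi$. A step from $x$ increases $\Phi$ by at most $\lambda^2\mathcal M^2-2\lambda\langle G,x-x^*\rangle$. Moreover, $\Phi(2x-c)=2\Phi(x)+2\|x-c\|^2$.

Consider a trial that does not fail. Adding these relations with the weights $2^{-j}$ gives

$$-2^{-2\Lambda}D^2\le\Phi(c+\zeta)+2R^2+2\omega^2-2\lambda\sum w\,\langle G,x-x^*\rangle,$$

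where the sum runs over the steps of the trial. We have $2^{-2\Lambda}D^2\le R^2$, $\omega\le R$ and $\Phi(c+\zeta)\le R^2-2\langle\zeta,u\rangle$. Put $Z=w\,(\langle G,x-x^*\rangle-\epsilon/2)$. Since $\lambda\epsilon\sum w\ge20R^2$, the trial satisfies

$$\langle\zeta,u\rangle+\lambda\sum Z\le-7R^2.\tag{14}$$

Let $Q_k=\sum w^2\langle G,u\rangle^2$, summed over trial $k$, and define

$$S_0=6N\mathcal M^2R^2+16\mathcal M^2D^2,\qquad S_k=S_{k-1}+Q_k.$$

All queries of a trial lie in $\mathbb B(c,R)$, so each $Z$ has nonnegative conditional mean. Also $|Z|\le2\mathcal MD$. Because $\epsilon\le\mathcal MR$, we have $|Z|\le w(|\langle G,u\rangle|+\frac32\mathcal MR)$, and hence $\sum Z^2\le2Q_k+S_0$ in trial $k$.

Condition on the history before trial $k$. Then $\langle\zeta,u\rangle$ is a centered normal variable with variance $16\lambda^2(S_{k-1}-S_0)$. With probability at least $0.15$,

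$$\langle\zeta,u\rangle\ge4\lambda\sqrt{S_{k-1}-S_0}.\tag{15}$$

Next we use the product device of [4]. With $\theta=S_{k-1}^{-1/2}$ we have $|\theta Z|\le1/2$. Given $\zeta$, the product $\prod(1-\theta Z)$ is a nonnegative supermartingale, so its final value is at most $e$ with probability at least $1-1/e$. On this event, the inequality $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$ yields

$$\sum Z\ge-\theta^{-1}-\theta\sum Z^2.\tag{16}$$

Suppose that (15) and (16) hold and that $S_k\le2S_{k-1}$. Then $\sum Z^2\le3S_{k-1}$, so $\sum Z\ge-4\sqrt{S_{k-1}}$. By (13), for large $C_2$,

$$\langle\zeta,u\rangle+\lambda\sum Z\ge-4\lambda\sqrt{S_0}\ge-4\big(\sqrt6\,\omega R+4\lambda\mathcal MD\big)\ge-R^2.$$

This is incompatible with (14). Hence, with conditional probability at least $0.09$, trial $k$ either fails or has $S_k>2S_{k-1}$.

Finally, $Q_k\le\frac43N\mathcal M^2D^2\le4^\Lambda S_0$. The sequence $S_k$ can therefore double at most $\log_2(1+4^\Lambda K)\le K/50$ times, for large $C_1$. By the Azuma–Hoeffding inequality, the probability that no trial fails is at most $\exp(-2(0.07)^2K)\le\beta/(2\Lambda)$. ∎

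The second lemma shows that the iterates are stable once $R$ is large enough.

**Lemma 11** *Suppose that $R\ge32\,\mathcal D(\epsilon)$, and let $R_j=2^jR$ with $j\ge0$. Consider a sweep with stepsize $2^j\lambda$ that starts within $R_j/2$ of $x^*$. With probability at least $1-2e^{-K^2}$, it stays within $3R_j/4$ of $x^*$ and ends within $R_j/16$ of $x^*$.*

*Proof.* We give the argument for $j=0$. By (6), it applies in general with $(R,\epsilon,\lambda,\omega)$ multiplied by $2^j$.

For $s_t=\|x_t-x^*\|^2$ we have

$$s_{t+1}\le s_t-2\lambda\,[f(x_t)-f^*]+\lambda^2\mathcal M^2+e_t,$$

where $e_t$ is a martingale difference with $|e_t|\le4\lambda\mathcal MR$ whenever $s_t\le R^2$. By the maximal form of Azuma's inequality, with probability at least $1-2e^{-K^2}$, all partial sums of $e_t\mathbf 1\{s_t\le R^2\}$ are at most $6K\omega R$ in absolute value.

By (13), $12K\omega R+\omega^2\le R^2/1000$ for large $C_2$. On the above event, induction gives $s_t\le R^2/4+R^2/1000<(3R/4)^2$ for all $t$. The last two terms of the recursion then total at most $R^2/1000$ over any interval.

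Since $2\lambda N\epsilon=40R^2$, some iterate must be an $\epsilon$-solution. At that iterate $s_t\le R^2/1024$. Thus $s_N\le R^2/1024+R^2/1000\le(R/16)^2$. ∎

**Proof of Theorem 6:** At most $\Lambda$ radii are tested. By Lemma 10, except with probability $\beta/2$, the ball used in step 3 contains an $\epsilon/2$-solution $y$. The usual subgradient estimate and Azuma's inequality show that, except with probability $\beta/2$, the output $\bar x$ satisfies

$$f(\bar x)-f(y)\le\frac{\mathcal MR}{\sqrt N}\Big(1+4\sqrt{2\ln(2/\beta)}\Big)\le\frac\epsilon2.$$

Hence the method is $\beta$-safe.

Now consider the first radius $R\ge32\,\mathcal D(\epsilon)$, if the method gets that far. Suppose that the conclusion of Lemma 11 holds for all its sweeps, and that $\|\zeta\|\le R/4$ in all its trials. Since $2^{2\Lambda-1}R\ge D$, step 1 gives $\|c-x^*\|\le R/16$. Each trial starts within $5R/16$ of $x^*$, and each doubling lands within $3R/16$ of $x^*$. All iterates then remain in $\mathbb B(c,R)$, and the method terminates.

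Conditionally on the past, $\zeta$ is Gaussian with $\mathbb E\|\zeta\|^2\le22K\omega^2$. Hence

$$\Pr\{\|\zeta\|>R/4\}\le2\exp\Big(-\frac{R^2}{64\cdot22K\omega^2}\Big)\le2e^{-K}$$

for large $C_2$. There are $\mathcal O(K\Lambda)$ sweeps and $K$ trials, so the exceptional events have total probability at most $\beta$ for large $C_1$.

Each radius costs $\mathcal O(\Lambda^2N)$ calls. There are at most $\Lambda+1$ radii, and the last is at most $\max\{\epsilon/\mathcal M,64\,\mathcal D(\epsilon)\}$. Summation gives the stated bound. ∎

### 6.4 Proof of the stochastic lower bounds

**Proof of Theorem 7:** a) This is a two-point argument in the spirit of [5]. Take $\epsilon$-solutions $x_\pm$ with $x_+-x_-=\mathcal D(\epsilon)\,v$ and $\|v\|=1$. Put $p=10\epsilon/(\mathcal M\mathcal D(\epsilon))$ and $T=\lfloor1/(50p^2)\rfloor$. We may assume $T\ge1$.

Let the oracle return $f'(x)+\frac{\mathcal M}2sv$, where $s$ is a fair random sign. Changing the mean of $s$ to $\mp p$ gives an oracle for $f_\pm=f\mp\frac{p\mathcal M}2\langle v,\cdot\rangle$. For every $x\in X$,

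$$[f_+(x)-f_+(x_+)]+[f_-(x)-f_-(x_-)]\ge-2\epsilon+5\epsilon.$$

Thus no point is an $\epsilon$-solution for both $f_+$ and $f_-$.

By Pinsker's inequality, the law of the first $T$ signs changes by at most $\sqrt{Tp^2/2}\le1/10$ in total variation. On $f$, the method therefore stops within $T$ calls with probability at most $2(\beta+1/10)<1/2$.

b) Use the oracle $f'(x)=\phi'(\|x\|)\,x/\|x\|$, with $f'(0)=0$ and $0\le\phi'\le\mathcal M$. Put $p=5\epsilon/(\mathcal MD)$ and $T=\lfloor1/(10p)\rfloor$, and again assume $T\ge1$. For a unit vector $v$, define

$$\|x\|_v=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,v\rangle|\le p/4\},$$

$$f_v(x)=(1-p)\,\phi(\|x\|_v)-p\mathcal M\langle v,x\rangle.$$

Call $x$ *ordinary* if $|\langle v,x\rangle|\le p\|x\|/4$. At such a point $\|x\|_v=\|x\|$, and $f'(x)$ is a subgradient of $\phi(\|\cdot\|_v)$. Hence $f_v$ has an oracle (8) that returns $-\mathcal Mv$ with probability $p$, and otherwise returns $f'(x)$ at ordinary points. Every ordinary $x\in X$ satisfies

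$$f_v(x)-f_v(Dv/2)\ge\frac{\mathcal MD}2\Big(p-\frac p4-\frac{p^2}4\Big)>\epsilon.$$

Draw $v$ uniformly from the sphere, and couple the runs on $f$ and $f_v$. The run on $f$ is independent of $v$. By Chebyshev's inequality, its first $T$ queries and its output are all ordinary, except with probability $16(T+1)/(np^2)$. This is at most $1/10$ for large $n$. The answer $-\mathcal Mv$ occurs among the first $T$ calls with probability at most $1/10$.

Outside these two events, stopping within $T$ calls on $f$ entails a wrong output on $f_v$. The probability of stopping so early on $f$ is therefore at most $\beta+1/5<1/2$. ∎

## 7 Concluding remarks

We have determined the cost of a stopping rule that does not trust a growth condition. With an exact oracle, the extra cost is governed by the diameter of the solution set, and a single restricted memory prox-level method attains the optimal bound. With a stochastic oracle, the cost is governed by the diameter of the $\epsilon$-level set, together with an unavoidable term $\mathcal MD/\epsilon$.

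Some gaps remain. For $\rho=1+\nu$, Theorem 5 does not capture the logarithmic factor in Theorem 4. Theorem 5 is proved only for deterministic methods, and the factor $\Lambda^4$ in Theorem 6 has not been optimized. All results use the Euclidean norm, so their extension to the general prox-functions of [15] is open.
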